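# Lower Bounds for Instrumental Processes Under Temporal Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental process identifies a normalized causal effect through integrated covariances, and these can be computed from totals over time bins. We ask how much more such totals reveal about a univariate outcome when the dynamics of treatment and confounders are unspecified. Near any Gaussian vector autoregression that satisfies a regularity condition, exactly two moment equations per instrument survive aggregation, even with bins of length two. We then find the minimax rates for a first-order outcome equation with one treatment and one instrument, under uniform moment and relevance bounds. With $n$ bins of fixed length and summable covariances, the rate is $n^{-2/5}$ for the normalized effect and $n^{-1/5}$ for the direct effect, whereas $n^{-1/2}$ is attainable without aggregation. The same rates hold for binned linear Hawkes processes with exponential outcome kernels and unrestricted event rates.

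## 1. Introduction

Instrumental variable (IV) methods for time series can use individual lags or sum over all lags. Thams et al. (2024) use individual lags. In a first-order vector autoregression (VAR), they identify direct effects, and generically one instrument suffices for many treatments. Mogensen (2023) uses integrated covariances, which also covers linear Hawkes processes. That method identifies only a *normalized* effect, requires as many instruments as treatments, and involves estimating an infinite sum.

Integrated covariances have an advantage that lagged covariances lack. They can be recovered when only totals over time bins are recorded, such as weekly case counts. This paper determines how far Mogensen's results can be improved by any method that uses such totals. We consider a univariate outcome with a linear equation of known order $p$, and we leave the other equations unspecified.

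For identification, there is exactly one further moment equation per instrument, in a local sense and at every regular Gaussian VAR model (Theorem 5). If $p\ge2$, neither the normalization nor the number of instruments can be improved at these models. If $p=1$, the direct effect can be identified, but the number of instruments can at best be about halved (Corollary 6).

For estimation, we take $p=1$, one treatment and one instrument, and impose uniform moment and relevance bounds. We find the minimax rates as functions of the number of bins and their length (Theorem 7). With summable covariances and a fixed bin length, a ratio of lag-window estimates cannot beat $n^{-1/3}$. This can be improved to $n^{-2/5}$, and no further. The minimax rates carry over to Hawkes processes with exponential outcome kernels when the event rates are not bounded (Theorem 10).

The effect of aggregation on distributed lags is a classical topic. Sims (1971) and Geweke (1978) show that the observed lag distribution depends on the unobserved fine structure of the regressor. Engle and Liu (1972) study the aggregation bias of the long-run effect and the mean lag. These are the two quantities in our moment equations, and we claim no novelty for the equations themselves. Our contributions are their completeness and the minimax rates.

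More can be learned when the whole system is modeled. Gong et al. (2017) identify non-Gaussian autoregressions from aggregated data, and Cheysson and Lang (2022) obtain the rate $n^{-1/2}$ for parametric Hawkes models from counts. Herrera-Marín (2026) finds minimax rates for a branching ratio when the excitation kernel itself has long memory. In our rate results, the causal kernel has only two parameters. Recent extensions of instrumental processes treat continuous time (Pennig et al., 2026) and temporally incomplete observations (Reiter, 2026).

Section 2 shows the mechanism in an example, and Section 3 defines the models. Sections 4 and 5 treat identification and estimation in time series. Section 6 treats Hawkes processes. Most proofs are in the appendices.

## 2. Instrumental Variables and Aggregation

We begin with a univariate instrument $X^I$, treatment $X^A$, and outcome $X^B$. Write
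$$c_A(t)=\operatorname{Cov}(X^A_t,X^I_0),\qquad c_B(t)=\operatorname{Cov}(X^B_t,X^I_0).$$
We call $c_A$ the *first stage*.

**Example 1 (Full resolution).** Let $X^B_t=aX^A_{t-1}+bX^B_{t-1}+U_t$, where the process $U$ is independent of $X^I$. Then
$$c_B(t)=a\,c_A(t-1)+b\,c_B(t-1)$$
for every $t$. Two lags typically determine $a$ and $b$. Summing over $t$ gives the integrated covariance equation for $a/(1-b)$.

**Example 2 (Pairs of time points).** Let $b=0$, and suppose that we observe only $Y_j=(X_{2j-1}+X_{2j})/\sqrt2$. The covariance of $Y_k^A$ and $Y_0^I$ is
$$x_k=c_A(2k)+\tfrac12c_A(2k-1)+\tfrac12c_A(2k+1),$$
and the covariance $y_k$ of $Y_k^B$ and $Y_0^I$ is obtained from $c_B$ in the same way.

Add $(1,-2,1)$ to the first stage at lags $2k,2k+1,2k+2$. The sequence $x$ does not change. The same pattern reaches the outcome one step later, and it adds $\frac a2(1,-2,1)$ to $(y_k,y_{k+1},y_{k+2})$. By combining such patterns, we can add to $y$ any finitely supported sequence with zero sum and zero first moment, without changing $x$ or $a$.

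The example suggests that only the sum and the first moment of $y$ are informative. It also suggests the rate. An error $\epsilon$ in the effect leaves a discrepancy in $y$ whose sum is of order $\epsilon$. A change of order $\epsilon H^2$ in the first stage spreads this discrepancy over $H$ lags, and it is then undetectable if $n\epsilon^2/H$ is small. Taking $H=n^{1/5}$ gives $\epsilon=n^{-2/5}$. Appendix D turns this into a proof.

## 3. Probabilistic Models

We identify a summable sequence $f$ with its generating function $\sum_tf(t)z^t$, so that products are convolutions. The norms $\|f\|_1$ and $\|f\|_2$ refer to the coefficients. A spectral density is the generating function of the autocovariances, evaluated on $|z|=1$.

### 3.1. Time Series

Let $X_t=(X^I_t,X^A_t,X^B_t)$, $t\in\mathbb Z$, be stationary with absolutely summable autocovariances. There are $|I|$ instruments, $|A|$ treatments, and one outcome. We say that $X$ is an *IV model of order $p$* if
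$$X^B_t=\sum_{j=1}^p\Phi_{j,BA}X^A_{t-j}+\sum_{j=1}^p\Phi_{j,BB}X^B_{t-j}+U_t,\tag{1}$$
where the process $U$ is independent of the process $X^I$. This is the general time series model of Mogensen (2023), without its rank condition. It allows nonlinear treatment dynamics and feedback from the outcome to the treatment.

Put $\alpha(z)=\sum_j\Phi_{j,BA}z^j$ and $\beta(z)=1-\sum_j\Phi_{j,BB}z^j$. The *direct effect* is $\Phi_{BA}=\alpha(1)$, and $\Phi_{BB}=1-\beta(1)$. We assume that $\beta$ has no zeros in the closed unit disc and that $|\Phi_{BB}|<1$.

A *Gaussian VAR model* is an IV model which is the observed part of a stable, zero-mean VAR of finite order, with (1) as its equation for $X^B$. The innovations are Gaussian with independent, nondegenerate entries, and the sum of the coefficient matrices has spectral radius less than one. The observed spectral density is then rational and positive definite. The model is *randomized* if $X^I$ equals its own innovation process.

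### 3.2. Normalized Parameters

Let $G=\alpha/\beta=\sum_{t\ge1}g(t)z^t$. Taking covariances with the instrument in (1) gives
$$c_B=Gc_A.\tag{2}$$
We define
$$\theta=\sum_tg(t)=(1-\Phi_{BB})^{-1}\Phi_{BA},\qquad \eta=\sum_tt\,g(t).$$
The row vector $\theta$ is the *normalized effect*. If $p=1$, then $\eta=\tau\theta$, where $\tau=(1-\Phi_{BB})^{-1}$ is the mean lag.

### 3.3. Aggregation

For a bin length $\Delta$, we observe the scaled totals
$$Y_j=\Delta^{-1/2}\sum_{(j-1)\Delta<t\le j\Delta}X_t.$$
Define
$$(\mathcal Tf)_k=\sum_t\bigl(1-|t/\Delta-k|\bigr)_+f(t).$$
The operator $\mathcal T$ maps covariance sequences of $X$ to those of $Y$. We write $x=\mathcal Tc_A$ and $y=\mathcal Tc_B$, and we use the variable $\zeta$ for generating functions in the bin index $k$. The weights in $\mathcal T$ are those of linear interpolation. Therefore,
$$\sum_k(\mathcal Tf)_k=\sum_tf(t),\qquad \Delta\sum_kk(\mathcal Tf)_k=\sum_ttf(t),\qquad \mathcal T[f\,V(z^\Delta)]=(\mathcal Tf)\,V(\zeta).\tag{3}$$

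We now extend Example 2. For $1\le r\le\Delta-1$, let
$$\psi_r=z^{\Delta-1-r}(1-z)^2,\qquad G^{[r]}(\zeta)=\sum_{k\ge0}g(k\Delta+r)\zeta^k.$$
The $G^{[r]}$ are known as polyphase components (Vaidyanathan, 1993). Two summations by parts give
$$\mathcal T[z^{-1}(1-z)^2f]=\Delta^{-1}\zeta^{-1}(1-\zeta)^2\sum_kf(k\Delta)\zeta^k.$$
Taking $f=z^{\Delta-r}$ and $f=z^{\Delta-r}G$, we obtain
$$\mathcal T\psi_r=0,\qquad \mathcal T[G\psi_r]=\Delta^{-1}(1-\zeta)^2G^{[r]}(\zeta).\tag{4}$$

## 4. Identification

In this section, $\Delta\ge2$ and all models satisfy $\sum_t|t||c_A(t)|<\infty$. Let $C_{AI}=\sum_tc_A(t)$ and $D_{AI}=\sum_tt\,c_A(t)$, and define $C_{BI}$ and $D_{BI}$ similarly. By (3), the law of $Y$ determines these four matrices. Evaluating (2) and its derivative at $z=1$ gives
$$C_{BI}=\theta C_{AI},\qquad D_{BI}=\theta D_{AI}+\eta C_{AI}.\tag{5}$$
The first equation is that of Mogensen (2023). We show that the law of $Y$ contains no further local information about the outcome equation.

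**Definition 3 (Regularity).** The coefficients $(\alpha,\beta)$, and a model with these coefficients, are *regular* if $\Phi_{1,BA}\ne0$ and the entries of $G^{[1]},\dots,G^{[\Delta-1]}$ have no common zero in the closed unit disc.

**Proposition 4.** If $p=1$, all coefficients with $\Phi_{BA}\neq0$ are regular. If $(\Delta-1)|A|\ge2$, Lebesgue almost all coefficients of any given order are regular.

**Theorem 5 (Two equations survive).** Let $X$ be a regular Gaussian VAR model, and let $\Delta\ge2$. For all $(\tilde\alpha,\tilde\beta)$ of order $p$ in a neighborhood of $(\alpha,\beta)$, the following are equivalent.

1. Some IV model with coefficients $(\tilde\alpha,\tilde\beta)$ gives the process $Y$ the same law as $X$ does.
2. The corresponding pair $(\tilde\theta,\tilde\eta)$ solves (5).

The alternative model can be taken to be Gaussian. If $X$ is randomized, it can be taken to be a randomized Gaussian VAR model.

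The alternative has a different first stage, and as a VAR it may have higher order than $X$. Only the order of the outcome equation is held fixed.

### 4.1. The Number of Instruments

A parameter is *identified at $X$* if it has the same value in all IV models of order $p$ that give $Y$ the same law as $X$ does.

**Corollary 6.** Let $X$ be a regular Gaussian VAR model, and let $\Delta\ge2$.

(a) Let $p\ge2$, and let $\Pi$ be the orthogonal projection onto the kernel of $C_{AI}$. Then $\theta$ is identified at $X$ if and only if $[\,C_{AI},\ D_{AI}\Pi\,]$ has full row rank. This requires $|I|\ge|A|$. If $\theta\neq0$, then $\Phi_{BA}$ is not identified at $X$, whatever the number of instruments.

(b) Let $p=1$ and $C_{BI}\ne0$. If
$$\begin{bmatrix}C_{AI}&D_{AI}\\0&C_{BI}\end{bmatrix}$$
has full row rank, then $\theta$, $\Phi_{BA}$, and $\Phi_{BB}$ are identified at $X$. Otherwise $\theta$ is not identified at $X$. Full row rank requires $2|I|\ge|A|+1$.

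*Proof.* (a) We have $\alpha(1)=\theta\beta(1)$ and $\alpha'(1)=\eta\beta(1)+\theta\beta'(1)$. These equations can be solved continuously for $\Phi_{1,BA}$ and $\Phi_{2,BA}$. Every $(\tilde\theta,\tilde\eta,\tilde\beta)$ near the true value is therefore attained by nearby coefficients.

The system (5) is linear. By Theorem 5, $\theta$ fails to be identified exactly when some $v\ne0$ satisfies $vC_{AI}=0$ and $vD_{AI}$ lies in the row space of $C_{AI}$. The latter means $vD_{AI}\Pi=0$. The rank in question is at most $\operatorname{rank}C_{AI}+\operatorname{rank}\Pi=|I|$. Finally, changing $\beta(1)$ with $(\theta,\eta)$ fixed changes $\Phi_{BA}=\beta(1)\theta$.

(b) We can use $(\theta,\tau)$ as coordinates. Given the first equation in (5), the second reads $D_{BI}=\theta D_{AI}+\tau C_{BI}$. The system is thus linear in $(\theta,\tau)$, with the displayed matrix. As $C_{BI}\ne0$, a nonzero left null vector has a nonzero $\theta$-component. Theorem 5 completes the proof. ∎

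In the setting of (b), one instrument never identifies the effects of two treatments. This contrasts with the full-resolution result of Thams et al. (2024).

## 5. Estimation

Let $|I|=|A|=p=1$, and write $a=\Phi_{BA}$ and $b=\Phi_{BB}$. We observe $Y_1,\dots,Y_n$. For $s\ge0$ and $L>1$, let $\mathcal P(s,L)$ be the class of IV models that satisfy the following conditions.

- **(A1)** $|a|\le L$ and $|b|\le1-1/L$.
- **(A2)** For any choice of coordinates of $X$, the absolute covariances and the absolute fourth-order cumulants each sum to at most $L$ over all lags.
- **(A3)** $\sum_t(1+|t|)^s|c_A(t)|\le L$.
- **(A4)** $\sum_tc_A(t)\cos(\omega t)\ge1/L$ for $|\omega|\le1/L$.

When $s=0$, (A3) is implied by (A2). Condition (A4) is a uniform version of the relevance condition $C_{AI}\ne0$. Define
$$H=\max\Bigl\{1,\bigl(n\Delta^{-2s-2}\bigr)^{1/(2s+5)}\Bigr\},\qquad r_\theta=\sqrt{H/n},\qquad r_a=\min\{1,\Delta Hr_\theta\}.\tag{6}$$

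**Theorem 7 (Minimax rates).** For each $s\ge0$ there is an $L_0$ such that, for $L\ge L_0$, all $n\ge1$, and all integers $\Delta\ge2$,
$$\inf_{\hat\theta}\sup_{\mathcal P(s,L)}\bigl(E(\hat\theta-\theta)^2\bigr)^{1/2}\asymp r_\theta,\qquad \inf_{\hat a}\sup_{\mathcal P(s,L)}\bigl(E(\hat a-a)^2\bigr)^{1/2}\asymp r_a.$$
The infima are over all functions of $Y_1,\dots,Y_n$, and the constants depend only on $s$ and $L$. The lower bounds hold already for randomized Gaussian VAR models with two latent coordinates and an order bounded in terms of $\Delta$.

For fixed $\Delta$, the rates are $n^{-(s+2)/(2s+5)}$ and $n^{-(s+1)/(2s+5)}$. The usual lag-window rate for the integrated covariance itself is $n^{-s/(2s+1)}$ (Parzen, 1957), so the normalized effect behaves as if it had two more degrees of smoothness. For $s=0$ and general $\Delta$,
$$r_\theta=\max\{n^{-1/2},\,n^{-2/5}\Delta^{-1/5}\},\qquad r_a=\min\{1,(\Delta^2/n)^{1/5}\}.$$
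The loss of the parametric rate is due to aggregation, as the next result shows.

**Proposition 8.** If $\Delta=1$, then $\theta$ and $a$ can be estimated with root mean squared error $O(n^{-1/2})$, uniformly over $\mathcal P(s,L)$.

### 5.1. An Optimal Estimator

A *window* is a smooth function $w$ supported in $[-1,1]$. For an integer bandwidth $h\le n/4$, put $x(w)=\sum_kw(k/h)x_k$. We estimate this by
$$\hat x(w)=\frac1{|J|}\sum_{j\in J}(Y^I_j-\bar Y^I)\sum_kw(k/h)Y^A_{j+k},$$
where $J=\{h+1,\dots,n-h\}$ and $\bar Y^I$ is the average over $J$. We define $y(w)$ and $\hat y(w)$ in the same way, using the outcome.

We use two windows. If $s>0$, they satisfy $w_1(u)=1$ and $w_2(u)=u$ for $|u|\le1/2$. If $s=0$, then $w_1$ is a nonzero, even window with nonnegative Fourier transform, and $w_2=-w_1'$. With $h$ of order $H$, we solve
$$\hat y(w_i)=\hat\theta\,\hat x(w_i)+\frac{\hat\eta}{\Delta h}\,\hat x(w_i'),\qquad i=1,2.\tag{7}$$
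Let $\hat\tau$ be $\hat\eta/\hat\theta$ truncated to $[1/2,L]$. The final estimates are $\hat\theta$ and $\hat a=\hat\theta/\hat\tau$, truncated to $[-L^2,L^2]$ and set to zero when undefined.

Equation (7) is a smoothed form of (5). It is an IV version of band spectrum regression (Engle, 1974) with a local linear term, as in frequency response estimation (Pintelon et al., 2010).

### 5.2. The Plug-in Estimator

Dropping the last term of (7) gives a ratio of estimated integrated covariances, as proposed by Mogensen (2023). Delays are known to bias such ratios (Akaike and Yamanouchi, 1962). Here the bias costs a power of $n$.

**Proposition 9.** Fix $s\ge0$, a sufficiently large $L$, $\Delta\ge2$, and a window with $w(0)=1$. There is a $c>0$ such that, for all $n$ and all deterministic bandwidths $1\le h\le n/8$, some model in $\mathcal P(s,L)$ satisfies
$$P\Bigl(\bigl|\hat y(w)/\hat x(w)-\theta\bigr|\ge c\,n^{-(s+1)/(2s+3)}\Bigr)\ge c.$$

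## 6. Linear Hawkes Processes

Let $N$ be a stationary linear Hawkes process with finitely many coordinates. Coordinate $j$ has intensity
$$\mu_j+\sum_i\int_{-\infty}^{t-}\phi_{ji}(t-u)\,dN^i_u,$$
where $\mu_j>0$, $\phi_{ji}\ge0$, and the matrix of kernel integrals has spectral radius less than one. All kernels vanish on the negative half-line.

We observe the counts of three coordinates $I,A,B$ in $n$ consecutive bins of length $\Delta$. As in Mogensen (2023), $I$ has no parents other than itself, and the only parents of $B$ among $I$ and its descendants are $A$ and $B$. We assume
$$\phi_{BA}(t)=ae^{-t},\qquad \phi_{BB}(t)=be^{-t}.$$
The shapes of the other kernels and the number of latent coordinates are unspecified.

Let $\Lambda_j$ be the mean event rates. In this section and Appendix E, a hat denotes the Fourier transform. The spectral density is
$$R\operatorname{diag}(\Lambda_j)R^*,\qquad R=(\mathrm{Id}-\hat\phi)^{-1}\tag{8}$$
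(Hawkes, 1971). By the graphical assumptions, column $I$ of (8) is proportional to column $I$ of $R$, and $R_{BI}=\hat\phi_{BA}R_{AI}+\hat\phi_{BB}R_{BI}$. Hence the cross-covariance densities satisfy $c_B=g*c_A$ with $g(t)=ae^{-(1-b)t}$. As before, $\theta=\int g=a/(1-b)$ and $\eta=\int tg=\theta/(1-b)$.

Let $\mathcal H(s,L)$ be the class of such processes for which (A1) holds and, for some $m>0$, the observed part of $N/\sqrt m$ satisfies (A2)–(A4). Sums over lags are now integrals with respect to the reduced cumulant measures. The free scale $m$ means that the class does not bound the event rates. The estimator (7) does not depend on $m$.

**Theorem 10.** Fix $s\ge0$ and $0<\Delta_0\le1$. For $L\ge L_0(s,\Delta_0)$, all $n\ge1$, and all real $\Delta\ge\Delta_0$, the minimax root mean squared errors over $\mathcal H(s,L)$ are of order $r_\theta$ for $\theta$ and $r_a$ for $a$. The constants depend only on $s$, $L$, and $\Delta_0$. Six latent coordinates suffice for the lower bounds.

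## 7. Conclusion

For a univariate outcome observed through bin totals, the integrated covariance method is close to the limit of what is possible. At regular Gaussian VAR models, one moment equation per instrument can be added to it, and no more. In the first-order class with summable covariances and a fixed bin length, this equation improves the rate for the normalized effect to the optimal $n^{-2/5}$. It also gives the direct effect, but only at the rate $n^{-1/5}$. This is a statistical reason to prefer the normalized effect even when both are identified.

The rates are worst-case statements, and the hardest models depend on $n$. In particular, the Hawkes lower bounds use event rates that may grow with $n$. We have not determined the rates when the event rates are bounded, nor treated multivariate outcomes.

## Appendix A. VAR Representation

**Lemma 11.** Let $X$ be a zero-mean Gaussian IV model with a rational, positive definite spectral density. Suppose that $X^I$ is white noise with independent entries and that $c_A(t)=0$ for $t\le0$. Then $X$ has the law of a randomized Gaussian VAR model with the same $(\alpha,\beta)$ and $|A|+1$ latent coordinates. Its order is bounded in terms of $p$, the dimension, and the degrees of the entries of the spectral density.

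*Proof.* Call a real polynomial $\chi$ *admissible* if $\chi(0)=1$, $0<\chi(1)<1$, and $\chi$ has no zeros in the closed unit disc. Given the other two properties, the condition on $\chi(1)$ can be arranged by multiplying by $1-\rho z$ with $\rho<1$ close to one.

Let $P=c_A\operatorname{Var}(X^I_0)^{-1}$, and choose an admissible $\chi$ such that $\chi P$ is a polynomial. With $z$ acting as the lag operator, the process
$$W=\bigl(\chi X^A-\chi PX^I,\ \beta X^B-\alpha X^A\bigr)$$
is independent of $X^I$. The filter from $X$ to $(X^I,W)$ is invertible on the circle. Hence the spectral density $\Omega$ of $W$ is rational and positive definite.

Choose $\sigma>0$ such that $\Omega-\sigma^2\mathrm{Id}$ is positive definite, and an admissible $\chi_1$ such that $|\chi_1|^2\Omega$ is a Laurent polynomial. The matrix Fejér–Riesz theorem states that a real matrix Laurent polynomial which is positive definite on the circle equals $FF^*$ for a real, square matrix polynomial $F$ of the same degree (Hannan, 1970). We apply it to $|\chi_1|^2(\Omega-\sigma^2\mathrm{Id})$. Then $W$ has the law of $zFZ+\sigma\varepsilon$, where $\chi_1Z=\varepsilon'$ and $\varepsilon,\varepsilon'$ are independent standard white noises.

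This gives a VAR for $(Z,X^I,X^A,X^B)$. It is triangular with diagonal polynomials $\chi_1,1,\chi,\beta$, and it is therefore stable. The eigenvalues of its summed coefficient matrix are $1-\chi_1(1)$, $0$, $1-\chi(1)$, and $\Phi_{BB}$, all of modulus less than one. ∎

## Appendix B. Proofs, Identification

*Proof of Proposition 4.* If $p=1$, then $G^{[1]}=\Phi_{BA}/(1-\Phi_{BB}^\Delta\zeta)$, which has no zeros.

Let $p\ge2$. For almost every $\beta=\prod_{i=1}^p(1-b_iz)$, the numbers $b_i^\Delta$ are distinct and nonzero. Fix such a $\beta$, and allow $\alpha$ to be complex. Partial fractions give $G=\sum_ia_iz/(1-b_iz)$, where $(a_i)$ is an invertible linear function of $\alpha$. Thus
$$G^{[r]}(\zeta)=\sum_i\frac{a_ib_i^{r-1}}{1-b_i^\Delta\zeta}.$$
For each $\zeta\notin\{b_i^{-\Delta}\}$, a common zero at $\zeta$ imposes at least two independent linear conditions on $\alpha$. If $|A|\ge2$, use two entries of $G^{[1]}$. Otherwise $\Delta\geq3$, and we use $G^{[1]}$ and $G^{[2]}$. As $\zeta$ ranges over a set of complex dimension one, the $\alpha$ that admit a common zero lie in a proper algebraic subset. Its real points form a null set. ∎

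*Proof of Theorem 5.* Statement 1 implies statement 2, since the law of $Y$ determines the matrices in (5). Assume statement 2, and put $\tilde G=\tilde\alpha/\tilde\beta$.

*An invisible pattern.* By regularity, the entries of $G^{[1]},\zeta G^{[2]},\dots,\zeta G^{[\Delta-1]}$ have no common zero in the closed disc. Bézout's identity for their numerators gives real rational column vectors $\xi_r$ without poles in the closed disc such that
$$\sum_rG^{[r]}\xi_r=1,\qquad \xi_r(0)=0\ \text{ for } r\ge2.$$
For nearby coefficients, $u=\sum_r\tilde G^{[r]}\xi_r$ satisfies $\|u-1\|_1\le1/2$. Put
$$\psi(z)=\sum_r\psi_r(z)\,\xi_r(z^\Delta)/u(z^\Delta).$$
This sequence is supported on $t\ge\Delta-2$, and $\|\psi\|_1$ is bounded over the neighborhood. By (3) and (4),
$$\mathcal T\psi=0,\qquad \mathcal T[\tilde G\psi]=\Delta^{-1}(1-\zeta)^2.\tag{9}$$

*The new first stage.* Let $e=\mathcal T[(G-\tilde G)c_A]$, which is rational. Statement 2 and (3) give $\sum_ke_k=\sum_kke_k=0$. Consequently,
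$$V:=\frac{\Delta e}{(1-\zeta)^2}=\Delta\sum_ke_k\frac{\zeta^k-1-k(\zeta-1)}{(1-\zeta)^2}.$$
Each fraction is a Laurent polynomial whose coefficients are nonnegative and sum to $k(k-1)/2$. Thus $\|V\|_1\le\Delta\sum_kk^2|e_k|$. This tends to zero as $(\tilde\alpha,\tilde\beta)\to(\alpha,\beta)$, because $c_A$ decays geometrically and $\tilde G\to G$ uniformly on a disc of radius greater than one. Define
$$\tilde c_A=c_A+\psi\,V(z^\Delta),\qquad \tilde c_B=\tilde G\tilde c_A.$$
By (9), $\mathcal T\tilde c_A=x$ and $\mathcal T\tilde c_B=\mathcal T[\tilde Gc_A]+e=y$.

*The new model.* In the spectral density of $X$, replace the blocks $c_A,c_B$ and their adjoints by $\tilde c_A,\tilde c_B$ and their adjoints. In a small enough neighborhood, the result is still positive definite. Let $\tilde X$ be the corresponding zero-mean Gaussian process. Its totals have the same covariances as $Y$, and hence the same law. The process $\tilde\beta\tilde X^B-\tilde\alpha\tilde X^A$ is uncorrelated with $\tilde X^I$ at all lags, and thus independent of it. This proves statement 1.

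If $X$ is randomized, then $c_A$ is supported on $t\ge1$, and $(G-\tilde G)c_A$ on $t\ge2$. Hence $e_k=0$ unless $(k+1)\Delta>2$. The same holds for $V$, which is summable with second difference $\Delta e$. It follows that $\psi V(z^\Delta)$ is supported on $t\ge1$, and Lemma 11 applies. ∎

## Appendix C. Proofs, Upper Bounds

We treat Theorems 7 and 10 together. In the Hawkes case, $Y_j$ is the vector of counts divided by $\sqrt{m\Delta}$, and sums over $t$ and $v$ are integrals. Implicit constants depend on $s$, $L$, $\Delta_0$, and the windows, with $\Delta_0=1$ for time series. From (6),
$$\Delta^{1+s}H^{2+s}r_\theta\ge1,\quad\text{with equality if }H>1.\tag{10}$$

**Bias.** Let $\bar w$ be the linear interpolation of $k\mapsto w(k/h)$. Then $x(w)=\sum_t\bar w(t/\Delta)c_A(t)$, and similarly for $y$. As $c_B=g*c_A$,
$$y(w)-\theta x(w)-\frac{\eta}{\Delta h}x(w')=\sum_t\sum_{v\ge0}c_A(t)g(v)\,d(t,v),$$
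where
$$d(t,v)=\bar w\Bigl(\frac{t+v}\Delta\Bigr)-\bar w\Bigl(\frac t\Delta\Bigr)-\frac v{\Delta h}\overline{w'}\Bigl(\frac t\Delta\Bigr).$$
The slope of $\bar w$ at $u$ is $h^{-1}w'(u_1/h)$, and $\overline{w'}(u)=w'(u_2/h)$, for some $u_1,u_2$ within distance one of $u$. Therefore,
$$|d(t,v)|\le\|w''\|_\infty h^{-2}\frac v\Delta\Bigl(\frac v\Delta+2\Bigr).$$
If $s>0$, the windows are affine on $[-1/2,1/2]$. For $h\ge4$, this gives $d(t,v)=0$ when $|t|+v\le\Delta h/4$, so we may multiply the bound by $\{4(|t|+v)/(\Delta h)\}^s$. Using (A3) and $\sum_v(1+v)^{s+2}|g(v)|\lesssim1$, we obtain for every $s\ge0$
$$\Bigl|y(w_i)-\theta x(w_i)-\frac\eta{\Delta h}x(w_i')\Bigr|\lesssim\Delta^{-1-s}h^{-2-s}.\tag{11}$$

**Invertibility.** Let $M$ be the $2\times2$ matrix with rows $(x(w_i),x(w_i'))$. Its entries are bounded, and
$$x(w)=\sum_tw\Bigl(\frac t{\Delta h}\Bigr)c_A(t)+O(1/h).$$
If $s>0$, then (A3) shows that $M-C_{AI}\mathrm{Id}\to0$ uniformly as $h\to\infty$, and $C_{AI}\ge1/L$ by (A4).

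If $s=0$, write $w_1(u)=\int K(\omega)\cos(\omega u)\,d\omega$, where $K\ge0$ decays rapidly. By (A4), uniformly as $h\to\infty$,
$$x(w_1)\ge L^{-1}\!\int K-o(1),\qquad x(-w_1'')\ge L^{-1}\!\int\omega^2K-o(1).$$
Moreover, $\det M=x(w_1)x(-w_1'')+x(w_1')^2$. In both cases there is an integer constant $h_0\ge4$ such that $\|M^{-1}\|\lesssim1$ for all $h\ge h_0$.

**Variance.** The statistic $\hat x(w)$ is unchanged when constants are added to the coordinates, so we may assume $EY=0$. The process $Y$ inherits (A2), with the bound $L/\Delta$ for fourth-order cumulants. Put $Z_j=\sum_kw(k/h)Y^A_{j+k}$, and let $\bar Z$ be its average over $J$. Then
$$\hat x(w)=|J|^{-1}\sum_{j\in J}Y^I_jZ_j-\bar Y^I\bar Z.$$
The first term has mean $x(w)$. Writing $\gamma$ for covariance sequences, its variance is at most
$$|J|^{-1}\sum_l\Bigl(|\gamma_{II}(l)\gamma_{ZZ}(l)|+|\gamma_{IZ}(l)\gamma_{ZI}(l)|+|\operatorname{cum}(Y_0^I,Z_0,Y^I_l,Z_l)|\Bigr).$$
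We have $\sup|\gamma_{ZZ}|\lesssim h$, $\sup|\gamma_{IZ}|\lesssim1$, and $\|\gamma_{IZ}\|_1\lesssim h$, and the cumulants have a bounded sum. The variance is thus $O(h/n)$.

By (A2), a linear form in $Y$ with coefficients $v$ has fourth moment $O(\|v\|_2^4)$. The Cauchy–Schwarz inequality then gives $E(\bar Y^I\bar Z)^2\lesssim h^2/n^2$. The same argument applies to the outcome, and so
$$E(\hat x(w)-x(w))^2+E(\hat y(w)-y(w))^2\lesssim h/n.\tag{12}$$
This used only that the weights are bounded and supported on $|k|\le h$.

*Proof of the upper bounds in Theorems 7 and 10.* Take $h=\max\{h_0,\lceil H\rceil\}$. If $h>n/4$, then $n$ is bounded and the claims are trivial. Otherwise, let $\hat M$ be the matrix of (7). By (12), we have $\|\hat M^{-1}\|\lesssim1$ outside an event of probability $O(h/n)$. The truncated estimates are bounded, so that event contributes $O(r_\theta^2)$ to their mean squared errors.

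Off that event, (10)–(12) show that the solution of (7) has mean squared errors $O(r_\theta^2)$ for $\theta$ and $O(\Delta^2H^2r_\theta^2)$ for $\eta$. Since $\tau\in[1/2,L]$,
$$|\hat\theta||\hat\tau-\tau|\le|\hat\eta-\tau\hat\theta|\le|\hat\eta-\eta|+L|\hat\theta-\theta|,$$
and
$$|\hat a-a|\le2|\hat\theta-\theta|+4|\hat\theta||\hat\tau-\tau|.$$
Together with the boundedness of $\hat a$, this gives the rate $r_a$. ∎

*Proof of Proposition 8.* Here $x=c_A$, $y=c_B$, and $y=a\,zx+b\,zy$. For a sequence $f$, write $f[w]=(f(w_1),f(w_2))^T$. Applying (11) to the filters $z$ and $(1-b)z^2/(1-bz)$ in place of $G$ gives $(zx)[w]=v_1$ and $(zy)[w]=\theta v_2$, where
$$v_1=M\binom1{1/h}+O(h^{-2}),\qquad v_2=M\binom1{(1+\tau)/h}+O(h^{-2}).$$
Thus $\det[v_1,v_2]=\tau\det M/h+O(h^{-2})$. For a fixed, large $h$, this matrix has a uniformly bounded inverse.

By (12), we can estimate $y[w]$, $(zx)[w]$, and $(zy)[w]$ with mean squared error $O(1/n)$. Fit $y[w]=a(zx)[w]+b(zy)[w]$ to these estimates by least squares over the rectangle (A1). The fitted residual is no larger than the residual at the true parameter. Hence $|\hat a-a|+|\theta||\hat b-b|$ has mean square $O(1/n)$. Finally,
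$$\frac{\hat a}{1-\hat b}-\theta=\frac{\hat a-a+\theta(\hat b-b)}{1-\hat b}.\qquad∎$$

## Appendix D. Proofs, Lower Bounds for Time Series

Except in the proof of Proposition 9, implicit constants in this appendix and the next depend only on $s$ and $\Delta_0$. We use two standard facts.

First, if a parameter differs by $\epsilon$ between two laws at total variation distance at most $1/2$, then every estimator has root mean squared error at least $\epsilon/4$ under one of them (Tsybakov, 2009, Chapter 2).

Second, the two Kullback–Leibler divergences between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\tilde\Sigma)$ sum to $\frac12\operatorname{tr}[\Sigma^{-1}(\Sigma-\tilde\Sigma)\tilde\Sigma^{-1}(\Sigma-\tilde\Sigma)]$. If the eigenvalues of both matrices are bounded away from zero, Pinsker's inequality gives
$$\mathrm{TV}\bigl(\mathcal N(0,\Sigma),\mathcal N(0,\tilde\Sigma)\bigr)\lesssim\|\Sigma-\tilde\Sigma\|_F.\tag{13}$$
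By Parseval's identity, a lower bound on the spectral density of the underlying process is also a lower bound on the covariance matrix of $(Y_1,\dots,Y_n)$.

The next lemma spreads a discrepancy $e$ over about $H$ bins. The constant $\kappa>0$ will be chosen small.

**Lemma 12.** Fix $0<\lambda\le1/4$. Let $q$ be a sequence supported on $k\ge0$ with
$$|q_k|\lesssim\epsilon\bigl(e^{-2\lambda k}+H^{-1}e^{-\lambda k/H}\bigr).$$
Suppose that one of the following holds.

- Case $\theta$: $\epsilon=\kappa r_\theta$ and $e=q$.
- Case $a$: $\epsilon=\kappa r_a$ and $e=(1-\zeta)q/\Delta$.

Then there is a sequence $V$ such that
$$|V_k|\lesssim\kappa(\Delta H)^{-s}H^{-1}e^{-\lambda k/H},\qquad \bigl\|e-\Delta^{-1}(1-\zeta)^2V\bigr\|_2\lesssim\kappa n^{-1/2},\tag{14}$$
with constants that may also depend on $\lambda$. It is the product of $q$ and a rational function of degree at most two without poles in the closed disc.

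*Proof.* Let $\ell=1/(H-(H-1)\zeta)$. Its coefficients are $\ell_k=H^{-1}(1-1/H)^k\le H^{-1}e^{-k/H}$, and
$$1-\ell=(H-1)(1-\zeta)\ell,\qquad\|\ell\|_1=1,\qquad\|\ell\|_2\le H^{-1/2},\qquad\|(1-\zeta)\ell\|_1=2/H.$$
With the weights $e^{\lambda k/H}$, the sum of $\ell$ is at most $2$ and its supremum is at most $1/H$. The first term in the bound on $q$ has weighted sum $O(\epsilon)$, and the second has weighted supremum $O(\epsilon/H)$. The coefficients of $\ell q$ and $\ell^2q$ are therefore $O(\epsilon H^{-1}e^{-\lambda k/H})$. Also, $\|q\|_1\lesssim\epsilon$.

In case $\theta$, take $V=\Delta(H-1)^2\ell^2q$. By (10), $\Delta(H-1)^2\epsilon\le\kappa(\Delta H)^{-s}$, which gives the first bound. The residual is $\{1-(1-\ell)^2\}q=\ell(2-\ell)q$. Its norm is $O(\epsilon H^{-1/2})=O(\kappa n^{-1/2})$.

In case $a$, take $V=(H-1)(1+\ell)\ell q$. By (10), $(H-1)\epsilon\le\kappa(\Delta H)^{-s}$. The residual is $\ell^2(1-\zeta)q/\Delta$. Its norm is $O(\epsilon\Delta^{-1}H^{-3/2})=O(\kappa n^{-1/2})$. ∎

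*Proof of the lower bounds in Theorem 7.* Let $\tilde G=z$ and $\psi=\psi_1$, so that (9) holds by (4). Let $c_A=z$ and $e=\mathcal T[(G-\tilde G)c_A]$, where $G$ is chosen as follows, with $\kappa\le1/2$.

In case $\theta$, take $G=(1+\epsilon)z$. The normalized effects differ by $\epsilon$, and $q=e=\epsilon\,\mathcal T[z^2]$.

In case $a$, take $G=(1-\epsilon)z/(1-\epsilon z)$. The direct effects differ by $\epsilon$, and $(G-\tilde G)c_A=(1-z)F$ with $F=-\epsilon z^2/(1-\epsilon z)$. Summation by parts gives $e=(1-\zeta)q/\Delta$, where $q_k=\sum_{k\Delta\le t<(k+1)\Delta}F(t)$.

In both cases, $q$ is rational of bounded degree and satisfies the condition of Lemma 12 with $\lambda=1/4$. Moreover, $q_0=0$ if $\Delta=2$. Put $\tilde c_A=c_A+\psi V(z^\Delta)$. This sequence is supported on $t\ge1$, and (14) gives
$$\sum_t(1+t)^s|\tilde c_A(t)-c_A(t)|\le4\sum_k(1+(k+1)\Delta)^s|V_k|\lesssim\kappa.$$
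Choose $\kappa$ so that the left-hand side is at most $1/4$.

Define two zero-mean Gaussian processes through their spectral densities. In both, the instrument block is $1$ and the $(A,B)$-block is $16\,\mathrm{Id}$. The cross-blocks are $(c_A,Gc_A)$ in the first and $(\tilde c_A,\tilde G\tilde c_A)$ in the second. These four sequences have $\ell^1$-norm at most $2$, so both spectral densities are at least $\frac13\mathrm{Id}$.

Both processes are IV models, since (2) holds. By Lemma 11, they are randomized Gaussian VAR models with two latent coordinates and an order bounded in terms of $\Delta$. Conditions (A1)–(A3) hold for a constant $L_0(s)$. So does (A4), as $\cos\omega-1/4\ge1/4$ for $|\omega|\le1$.

By (9), the covariances of the two aggregated processes differ only in $y$, and the difference is the residual in (14). The covariance matrices of $(Y_1,\dots,Y_n)$ thus satisfy
$$\|\Sigma-\tilde\Sigma\|_F^2\le2n\|y-\tilde y\|_2^2\lesssim\kappa^2.$$
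For small $\kappa$, (13) bounds the total variation distance by $1/2$. The minimax error is then at least $\epsilon/4$. ∎

*Proof of Proposition 9.* As $w(0)=1$ and $w(1)=0$, some $0\le k<h$ satisfies $|w((k+1)/h)-w(k/h)|\ge1/h$. Let $t_0=k\Delta+1$. With independent standard Gaussian white noises $X^I,\varepsilon^A,\varepsilon^B$, put
$$X^A_t=X^I_{t-1}\pm\tfrac14t_0^{-s}X^I_{t-t_0}+\varepsilon^A_t,\qquad X^B_t=X^A_{t-1}+\varepsilon^B_t.$$
Both models are in $\mathcal P(s,L)$ and have $\theta=1$. We have
$$y(w)-x(w)=\sum_tc_A(t)\{\bar w((t+1)/\Delta)-\bar w(t/\Delta)\}.$$
For one of the two signs, this is at least $\frac14(\Delta h)^{-1-s}$ in absolute value. Fix that sign, and let $S=\hat y(w)-\hat x(w)$. By (12),
$$(ES^2)^{1/2}\ge\tfrac14(\Delta h)^{-1-s}-O(\sqrt{h/n}).$$

Next, let $v_k=w(k/h)$. The part of $S$ that involves $\varepsilon^B$ is orthogonal to the rest. Its second moment is
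$$|J|^{-2}\bigl(|J|\,\|v\|_2^2-|J|^{-1}\|v*1_J\|_2^2\bigr)\ge|J|^{-2}(|J|-2h)\|v\|_2^2\gtrsim h/n.$$
The two bounds together give
$$(ES^2)^{1/2}\gtrsim h^{-1-s}+\sqrt{h/n}\gtrsim n^{-(s+1)/(2s+3)}.$$

A polynomial of degree two in Gaussian variables satisfies $ES^4\le81(ES^2)^2$ (Janson, 1997, Chapter 5). By the Paley–Zygmund inequality, $S^2\ge ES^2/4$ with probability at least $1/144$. Since $E\hat x(w)^2\lesssim1$, we also have $|\hat x(w)|\lesssim1$ outside an event of probability $1/288$. The estimation error is $S/\hat x(w)$, and the claim follows. ∎

## Appendix E. Proofs, Lower Bounds for Hawkes Processes

We construct two Hawkes processes whose bin counts have equal means and nearly equal covariances. We then increase the event rates until the higher-order information disappears.

**Step 1: An invisible pattern.** The second model has $(\tilde a,\tilde b)=(1/4,0)$, so $\tilde g(t)=e^{-t}/4$. For a smooth function $f$ with compact support, let
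$$Q^j_k=\int_{k\Delta}^{(k+1)\Delta}(t/\Delta-k)^jf(t)\,dt,\qquad j=0,1.$$
The definition of $\mathcal T$ and integration by parts give
$$\mathcal Tf=Q^0-(1-\zeta)Q^1,\qquad\mathcal Tf'=(1-\zeta)Q^0/\Delta.$$
We prescribe $Q^0=-(1-\zeta)$ and $Q^1=-1-(1-\zeta)/\Delta$. These values are attained by
$$f(t)=\Delta^{-1}\sum_{j,k\in\{0,1\}}Q^j_k\Psi_j(t/\Delta-k),$$
where $\Psi_0,\Psi_1$ are fixed smooth functions supported in $(0,1)$ with $\int u^i\Psi_j(u)\,du=1_{i=j}$ for $i=0,1$. Then $\mathcal Tf=-\mathcal Tf'=(1-\zeta)^2/\Delta$.

Put $\psi=4(f+f')$, so that $\tilde g*\psi=f$. The function $\psi$ is supported in $(0,2\Delta)$, and
$$|\psi|\lesssim1/\Delta,\qquad\mathcal T\psi=0,\qquad\mathcal T[\tilde g*\psi]=\Delta^{-1}(1-\zeta)^2.$$

**Step 2: Nonnegative first stages.** In both models, the instrument is a Poisson process of rate one, and $\phi_{AA}=\phi_{AB}=0$. The first stage is then $\phi_{AI}$. With $\lambda=\Delta_0/4$, the first model has
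$$\phi_{AI}(t)=P(t)=e^{-t}+\gamma(t),\qquad\gamma(t)=(\Delta H)^{-1-s}e^{-\lambda t/(\Delta H)}.$$
Note that $\int(1+t)^s\gamma(t)\,dt\lesssim1$.

Let $\kappa\le1/16$ and $e=\mathcal T[(g-\tilde g)*P]$. In case $\theta$, take $(a,b)=(1/4+\epsilon,0)$ and $q=e$. Then $g-\tilde g=\epsilon e^{-t}$. In case $a$, take $(a,b)=(1/4-\epsilon,4\epsilon)$. Then $g-\tilde g=\Gamma'$, where
$$\Gamma(t)=\tfrac14\bigl(e^{-t}-e^{-(1-4\epsilon)t}\bigr),\qquad|\Gamma(t)|\lesssim\epsilon e^{-t/2}.$$
Integration by parts gives $e=(1-\zeta)q/\Delta$ with $q_k=\int_{k\Delta}^{(k+1)\Delta}\Gamma*P$.

The decay rate of $\gamma$ is at most $1/4$, so $e^{-t/2}*P\lesssim e^{-t/2}+\gamma$. Integrating this bound over the bins shows that $q$ satisfies the condition of Lemma 12 in both cases. The second model has the first stage
$$\tilde P(t)=P(t)+\sum_kV_k\psi(t-k\Delta).$$
By (14), $|\tilde P-P|\lesssim\kappa\gamma$. For small $\kappa$, we thus have $\tilde P\ge0$ and $\|\tilde P-P\|_1\le1/4$.

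Both first stages satisfy (A3). They also satisfy (A4), since $\operatorname{Re}\hat P(\omega)\ge1/(1+\omega^2)$. By Step 1 and (14),
$$\tilde x=x,\qquad\|y-\tilde y\|_2\lesssim\kappa n^{-1/2}.$$

**Step 3: Confounders.** We give $A$ and $B$ the mean rate $\Lambda\ge1$ in both models. By (8), the observed coordinates of the first model contribute $\sum_{i=1}^3\hat u_i\hat u_i^*$ to the $(A,B)$-block of the spectral density, where
$$u_1=(P,\ g*P),\qquad u_2=\sqrt\Lambda\,(\delta_0,\ g),\qquad u_3=\sqrt\Lambda\,(0,\ \delta_0+be^{-(1-b)t})$$
are column vectors of finite measures on $[0,\infty)$. Define $\tilde u_i$ likewise for the second model. Let
$$\mathcal Kv=(v_A,\ v_B-\phi_{BA}*v_A-\phi_{BB}*v_B).$$
A latent Poisson process of rate one, with kernels $\mathcal Kv$ into $(A,B)$, contributes $\hat v\hat v^*$ to this block and does not affect the blocks that involve $I$. For now we allow kernels to have an atom at zero.

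Let $\tilde{\mathcal K}$ be the operator of the second model, and let $\bar{\mathcal K}$ be the operator with $a=b=1/2$. The inverse of $\bar{\mathcal K}$ is bounded and preserves nonnegativity. Put
$$v=\bar{\mathcal K}^{-1}\sum_{i=1}^3\bigl(|\mathcal K\tilde u_i|+|\tilde{\mathcal K}u_i|\bigr).$$
As $v\ge0$, we have $\mathcal Kv\ge\bar{\mathcal K}v$ and $\tilde{\mathcal K}v\ge\bar{\mathcal K}v$. The measures $\mathcal K(v\pm\tilde u_i)$ and $\tilde{\mathcal K}(v\pm u_i)$ are therefore nonnegative.

Give the first model six latent Poisson processes with kernels $\mathcal K(v\pm\tilde u_i)/\sqrt2$, and the second model six with kernels $\tilde{\mathcal K}(v\pm u_i)/\sqrt2$. By the parallelogram identity, both $(A,B)$-blocks equal
$$3\hat v\hat v^*+\sum_i\hat u_i\hat u_i^*+\sum_i\hat{\tilde u}_i\hat{\tilde u}_i^*.$$
The latent kernels have mass $O(\sqrt\Lambda)$. The baselines that give the mean rate $\Lambda$ are thus
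$$\mu_A=\Lambda-O(\sqrt\Lambda),\qquad\mu_B=(1-a-b)\Lambda-O(\sqrt\Lambda).$$
Since $a+b\le1/2$, they are positive in both models when $\Lambda$ is a large constant. The kernel matrices are triangular, with spectral radius at most $1/4$.

The observed spectral density is at least the contribution of the observed coordinates to (8). That contribution is bounded below, since the kernels among these coordinates have bounded mass and their mean rates are at least one. The covariance matrices of the scaled counts differ only in $y$. By Step 2 and (13), the centered Gaussian laws with these covariances are within total variation distance $1/4$ when $\kappa$ is small.

To remove the atoms, convolve all latent kernels with the uniform density on $(0,\sigma)$. This preserves their masses. As $\sigma\to0$, the spectral densities converge boundedly and pointwise, so the covariance matrices of the $n$ bins converge. Choose $\sigma$ such that the Gaussian laws are within distance $1/3$.

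**Step 4: High event rates.** Multiply all baselines by an integer $m$. Each process becomes a superposition of $m$ independent copies of itself. The covariance measures of $N/\sqrt m$ do not depend on $m$, and by (8) their total masses are bounded by a constant. The reduced fourth-order cumulant measures have finite mass (Jovanović et al., 2015), and for $N/\sqrt m$ this mass is proportional to $1/m$. Both processes therefore belong to $\mathcal H(s,L_0)$ for all large $m$.

For $m=1$, the vector of counts in $\mathbb Z^{3n}$ equals zero, and equals each unit vector, with positive probability. Indeed, the clusters that contribute to the counts form a Poisson process of finite total intensity. Childless immigrants of each observed type have positive intensity in each bin.

We can thus apply the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 22). For a sum $S_m$ of $m$ independent copies of such a vector, with mean $\nu$ and covariance $\Sigma$, it states that
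$$\sup_{k\in\mathbb Z^{3n}}\Bigl|m^{3n/2}P(S_m=k)-\varphi_\Sigma\Bigl(\frac{k-m\nu}{\sqrt m}\Bigr)\Bigr|\to0,$$
where $\varphi_\Sigma$ is the centered Gaussian density. The two models have the same $\nu$. Taking Riemann sums over compact sets gives
$$\liminf_{m\to\infty}\sum_k\min\{P(S_m=k),\tilde P(S_m=k)\}\ge\int\min\{\varphi_\Sigma,\varphi_{\tilde\Sigma}\}\ge\frac23,$$
where $P$ and $\tilde P$ now denote probability under the two models. For large $m$, the laws of the counts are therefore within total variation distance $1/2$. The parameter of interest differs by $\kappa r_\theta$ in case $\theta$ and by $\kappa r_a$ in case $a$. This proves the lower bounds in Theorem 10. ∎
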